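# State Space Reduction for Continuous-Time Markov Chains Independent of Size, Rates and Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite continuous-time Markov chain, a subformula-closed set of $m$ formulas of the logic CSL, and tolerances $\varepsilon,\delta\in(0,\frac12]$. We construct a chain with at most $2^{\mathrm{poly}(m,1/\delta,\log(1/\varepsilon))}$ states that preserves these formulas in every state, up to an additive $\varepsilon$ in the probability bounds and a factor $e^\delta$ in the time bounds. The bound does not depend on the size or the rates of the given chain, nor on the time bounds. Timed and steady-state operators may be nested freely. For irreducible chains, the steady-state probabilities of the satisfaction sets are kept exactly. For small tolerances, $2^{\Omega(m/\delta)}$ states can be necessary, and neither tolerance can be dropped. As a consequence, finite satisfiability of CSL is decidable up to any positive tolerances.

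## 1 Introduction

Continuous-time Markov chains (CTMCs) from reliability engineering or chemistry tend to be both large and stiff: they have many states, and their rates span many orders of magnitude. Their specifications, usually written in the continuous stochastic logic CSL [2,4], span a similar range. A single formula may refer to response times, mission times and the long run.

Since rates are rarely known exactly, it is natural to trade precision for a smaller model. Spork, Baier, Katoen, Klüppelholz and Piribauer [19] argue that precision should be measured by two numbers, an additive tolerance $\varepsilon$ for probabilities and a multiplicative tolerance $e^\delta$ for rates. They define $(\varepsilon,\delta)$-bisimilarity accordingly. They leave open how much smaller its quotients are, and to what extent it preserves CSL.

This paper addresses the question behind these two: *how small can a CTMC be made if its CSL properties have to survive only up to $(\varepsilon,\delta)$?* We show that the answer is bounded by a function of the two tolerances and the number of formulas alone. Bisimilarity cannot deliver such a bound.

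**Example 1.** The Erlang chain moves through states $s_0,\dots,s_n$ in order, and only $s_n$ is a goal. Let $\mathcal N$ be $(\varepsilon,\delta)$-bisimilar to it, with $\varepsilon<\frac12$. A partner of $s_i$ in $\mathcal N$, for $i<n$, moves to partners of $s_{i+1}$ with probability above $\frac12$. So every $s_i$ has a partner. Moreover, a common partner of $s_i$ and $s_j$, for $i<j<n$, has a successor that is a common partner of $s_{i+1}$ and $s_{j+1}$. Repeating this contradicts the labeling. Hence $\mathcal N$ has at least $n+1$ states. Yet for large $n$, an Erlang chain with $O(\delta^{-2}\log(1/\varepsilon))$ slower stages reproduces the time to reach the goal within a factor $e^\delta$, with probability $1-\varepsilon$.

Replacing many fast steps by a few slow ones works here because only one time scale matters. It fails for a specification such as the following:

- throughout a mission of length $T$, every request state has a good chance of being served within one time unit;
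- a failure is likely before time $2T$;
- in the long run, requests are pending 30% of the time.

Now the fast steps have to stay. If each of them is rounded, the errors add up over a number of steps proportional to $T$. For the long-run requirement the formula gives no horizon at all. The main difficulty of this paper is to remove this dependence.

**Main Contributions.**

- We prove a reduction theorem for the expected payoffs at $k$ stopping rules, which we call *observers*. Their time scales are arbitrary, and no separation of scales is assumed. One chain, whose size depends only on $k$ and the precision, reproduces all $k$ expectations from every state (Section 4).
- For every finite CTMC, every subformula-closed set of $m$ CSL formulas and all $\varepsilon,\delta\in(0,\frac12]$, we obtain a chain with
$$2^{O(m^2\delta^{-4}\log^3(m/(\varepsilon\delta)))}$$
states that preserves the formulas up to $(\varepsilon,\delta)$. All probability bounds are relaxed, including $0$ and $1$. For irreducible chains, the steady-state probabilities of the satisfaction sets are exact. Finite satisfiability of CSL becomes decidable up to $(\varepsilon,\delta)$ (Section 5).
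- For $\varepsilon\le\frac1{50}$ and $0<\delta\le10^{-5}$, we prove a lower bound of $2^{\Omega(m/\delta)}$ states. No bound in terms of $m$ exists if $\varepsilon=0$, or if $\delta=0$ and $\varepsilon\le\frac1{50}$ (Section 6).
- The upper bound extends to reward-bounded until with nonnegative rewards and positive reward bounds (Section 7).

**Related Work.** The closest work is [19], whose error bounds concern a single timed or reward-bounded reachability property. The guarantees known for approximate aggregation depend on the chain. They involve its distance from lumpability [5,17], a separation of time scales [8], functional inequalities [14], or spectral data of a reversible chain [10]. Property-driven coarsening [16] groups states by their satisfaction probabilities, as we do in one step of our construction. In discrete time, [3,15] study the complexity of finding a best approximation of a given size. We know of no earlier size bound for CSL that is uniform over all finite chains.

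Chodil and Kučera [7] showed that exact finite satisfiability of the discrete-time logic PCTL is undecidable, so exact models have no computable size bound. Their paper also surveys the decidable fragments.

Several of our tools are known:

- Relaxing the constants of a formula appears in [9,13], and with multiplicative time tolerances in [18].
- Replacing a deadline by an Erlang variable is called Erlangization [1].
- Aggregation with occupation weights preserves flows [5,8].
- Our queue of observers is a latest appearance record [11].

What is new is the nesting of aggregations along this queue, together with flow-preserving restarts. The restarts turn an identity that holds for one initial distribution into an estimate for every state.

## 2 Preliminaries

**Markov chains.** A CTMC is a tuple $\mathcal M=(S,P,E,s_{init},L)$ with a *finite* state set $S$, transition probabilities $P$, exit rates $E\colon S\to\mathbb R_{>0}$, an initial state and a labeling $L$. Self-loops are allowed. For a function $f$ and a distribution $\mu$ on $S$ we write $\mu(f)=\sum_s\mu(s)f(s)$, $(Pf)(s)=\sum_{s'}P(s,s')f(s')$ and $\|f\|=\max_s|f(s)|$.

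A set of states is *closed* if no transition leaves it. A *bottom component* is a minimal nonempty closed set. If $\mathcal M$ is irreducible, $\xi^{\mathcal M}$ denotes its steady-state distribution. The state of a timed path $\sigma$ at time $t$ is $\sigma@t$, taken to be right-continuous in $t$.

**Bisimulation.** An $(\varepsilon,\delta)$-bisimulation [19] is a reflexive, symmetric relation $R$ such that related states $s,s'$ have equal labels, satisfy $|\ln E(s)-\ln E(s')|\le\delta$, and satisfy $P(s,A)\le P(s',R(A))+\varepsilon$ for all $A\subseteq S$. We write $s\sim_{\varepsilon,\delta}s'$ if some such $R$ relates $s$ and $s'$.

**CSL.** State formulas are given by
$$\Phi::=\mathrm{true}\mid\mathsf a\mid\neg\Phi\mid\Phi\wedge\Phi\mid\mathcal S_{\unrhd p}(\Phi)\mid\mathcal P_{\unrhd p}(X^{[a,b]}\Phi)\mid\mathcal P_{\unrhd p}(\Phi\,U^{[a,b]}\,\Phi),$$
where $\mathsf a$ is an atomic proposition, ${\unrhd}\in\{\ge,>\}$, $p\in\mathbb R$, $a\in[0,\infty)$ and $b\in[0,\infty]$. Upper bounds on probabilities are expressed by negation. The operator $\mathcal S$ compares the limit of the probability that $\sigma@t\models\Phi$, as $t\to\infty$, with $p$. The operator $\mathcal P$ compares the probability of a path formula with $p$.

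A path satisfies $X^{[a,b]}\Phi$ if its first transition occurs at a time $t$ with $a\le t\le b$ and leads to a $\Phi$-state. A time $t$ is a *witness* for $\Phi\,U\,\Psi$ if $\Psi$ holds at $t$ and $\Phi$ holds on $[0,t)$. For $a\le b$, the formula $\Phi\,U^{[a,b]}\,\Psi$ requires a witness in $[a,b]$, as usual.

Shrinking a short interval can make its endpoints cross. For $a>b$ we therefore require *every* $t\in[b,a]$ to be a witness. This keeps approximate statements about point intervals informative.

A *model* of $\Phi$ is a finite CTMC with a state that satisfies $\Phi$.

## 3 $(\varepsilon,\delta)$-Relaxation of CSL

### 3.1 Definition of Relaxations and Reductions

**Definition 2.** For real numbers $\varepsilon,\delta$, the formula $\Phi^{\varepsilon,\delta}$ is defined recursively.

- Atomic formulas are unchanged, and conjunctions are treated componentwise.
- $(\neg\Phi)^{\varepsilon,\delta}=\neg(\Phi^{-\varepsilon,-\delta})$.
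- In an operator $\mathcal S$ or $\mathcal P$, the threshold $p$ becomes $p-\varepsilon$, an interval $[a,b]$ becomes $[ae^{-\delta},be^{\delta}]$, and each operand $\Psi$ becomes $\Psi^{\varepsilon,\delta}$.

Clearly $(\Phi^{\varepsilon,\delta})^{\varepsilon',\delta'}=\Phi^{\varepsilon+\varepsilon',\delta+\delta'}$. Positive parameters weaken a formula and negative ones strengthen it. The parameter $\delta$ matches the rate tolerance of [19].

**Lemma 3.** *Let $\varepsilon,\delta\ge0$.*

1. *Suppose $\Phi$ and $\Psi$ differ only in their constants, the thresholds by at most $\varepsilon$ and the time bounds by a factor of at most $e^\delta$. Then $\Phi$ implies $\Psi^{\varepsilon,\delta}$.*
2. *If $\Phi$ contains no operator $\mathcal S$, $s\sim_{0,\delta}s'$ and $s\models\Phi$, then $s'\models\Phi^{0,\delta}$.*

**Definition 4.** Let $\mathcal F$ be a set of state formulas. An *$(\varepsilon,\delta)$-reduction* of $\mathcal M$ for $\mathcal F$ is a CTMC $\mathcal N$ with a label-preserving map $\pi\colon S^{\mathcal N}\to S$ such that:

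1. for all states $x$ of $\mathcal N$ and all $\Phi\in\mathcal F$,
$$x\models\Phi^{-\varepsilon,-\delta}\ \Longrightarrow\ \pi(x)\models\Phi\ \Longrightarrow\ x\models\Phi^{\varepsilon,\delta};$$
2. every $s\in S$ has a *counterpart* $x$, meaning that $s$ and $\pi(x)$ satisfy the same formulas of $\mathcal F$.

The initial state of $\mathcal N$ is taken to be a counterpart of $s_{init}$.

### 3.2 Erlang Time Bounds

Let $\Gamma,\Gamma'$ be Erlang variables with $n$ stages and mean $1$, independent of each other and of the chain. Given the bounds $a,b$ of a path formula, put $l=\min\{a,b\}$ and $r=\max\{a,b\}$. Replace the bound $l$ by $l\Gamma$ and the bound $r$ by $l\Gamma+(r-l)\Gamma'$. Denote the resulting random versions of $a,b$ by $A,B$.

We write $\models_n$ for the semantics in which each operator $\mathcal P$ uses $[A,B]$ in place of $[a,b]$, with the probability taken over $\Gamma,\Gamma'$ as well.

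**Lemma 5.** *Let $\varepsilon,\delta\in(0,1]$ and $n\ge3\delta^{-2}\ln(4/\varepsilon)$. In every CTMC, $s\models\Phi$ implies $s\models_n\Phi^{\varepsilon,\delta}$, and $s\models_n\Phi$ implies $s\models\Phi^{\varepsilon,\delta}$.*

## 4 Reducing a Chain for Several Observers

**Definition 6.** An *observer* is a triple $o=(Z,\lambda,g)$ with $Z\subseteq S$, $\lambda\colon S\to\mathbb R_{\ge0}$ and $g\colon S\to[0,1]$. It has an alarm that rings at rate $\lambda(s)$ while the chain is in $s$. It stops as soon as the alarm rings or the chain is outside $Z$, and it then receives $g$ of the current state. If it never stops, it receives $0$. Its *value* $u(s)=(O_{Z,\lambda}\,g)(s)$ is the expected amount received from $s$.

Put $\kappa=\lambda/(\lambda+E)$ on $Z$ and $\kappa=1$ outside $Z$. Then
$$u=\kappa g+(1-\kappa)Pu.\tag{1}$$
The following theorem places no restriction on the alarm rates or the exit rates.

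**Theorem 7.** *Let $k\ge2$ and $\theta\in(0,1)$. Let $o_i=(Z_i,\lambda_i,g_i)$, for $i=1,\dots,k$, be observers on a finite CTMC $\mathcal M$, with values $u_i$. Let $\chi\colon S\to C$ be a coloring. Let $\mathcal D$ be a family of closed sets, each a union of color classes, with no state in more than $k$ of them.*

*Then there is a CTMC $\mathcal N$ with at most $|C|^{k+1}(k/\theta)^{O(k^2)}$ states as follows. Each state $x$ has a distribution $\omega_x$ on $S$, supported in one color class, and a representative $\pi(x)$ in that support. Its label is $L(\pi(x))$ and its exit rate is $\omega_x(E)$. Moreover:*

1. *Every color that occurs in $\mathcal M$ is the color of some $\pi(x)$.*
2. *$\pi^{-1}(D)$ is closed for all $D\in\mathcal D$.*
3. *The value $u_i^{\mathcal N}$ of the observer $o_i^{\mathcal N}=(\pi^{-1}(Z_i),\,x\mapsto\omega_x(\lambda_i),\,g_i\circ\pi)$ satisfies $\|u_i^{\mathcal N}-u_i\circ\pi\|\le\theta$ for all $i$.*
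4. *$\|P^{\mathcal N}(u_i\circ\pi)-(Pu_i)\circ\pi\|\le\theta$ for all $i$.*
5. *If $\mathcal M$ is irreducible, then so is $\mathcal N$, and $\sum_x\xi^{\mathcal N}(x)\,\omega_x=\xi^{\mathcal M}$.*

*Proof sketch.* Each observer remembers an *anchor*, a recent approximation of its value. It *fires* when it stops or when its value leaves a neighborhood of the anchor. It then moves to the back of a queue. The front of the queue thus holds the observers that are currently slow. A $j$-phase lasts until one of the first $j$ observers fires, so the phases are nested.

We aggregate within each phase, weighting states by their expected numbers of visits. This preserves the outcome of the phase exactly, however long the phase is. An observer therefore suffers rounding errors only at the ends of its own phases. A martingale argument bounds the expected number of these before the observer stops.

Exactness holds only from the beginning of a phase, but nested formulas need a guarantee in every state. So between two subphases we resample, with a small probability, from the occupation measure of the enclosing phase. This changes no flow. A cancellation shows that the expected outcome after such a restart is close to the anchor, even if the phase is very unlikely to see a restart. The estimate for all states follows from this. The full proof is in Appendix B. ∎

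## 5 Bounding the Size of Reductions

**Theorem 8.** *Let $\varepsilon,\delta\in(0,\frac12]$, and let $\mathcal F$ be a set of $m\ge1$ state formulas that is closed under state subformulas. Every finite CTMC $\mathcal M$ has an $(\varepsilon,\delta)$-reduction $(\mathcal N,\pi)$ for $\mathcal F$ with at most*
$$K(m,\varepsilon,\delta)=2^{O(m^2\delta^{-4}\log^3(m/(\varepsilon\delta)))}$$
*states, where the implied constant is absolute. If $\mathcal M$ is irreducible, then $\mathcal N$ is irreducible and $\xi^{\mathcal N}(\pi^{-1}(G))=\xi^{\mathcal M}(G)$ for the satisfaction set $G$ of every formula in $\mathcal F$.*

*Proof sketch.* Under $\models_n$, the probability of an until formula is a composition of at most $2n$ observers. A steady-state probability is approximated by an observer whose alarm is so slow that $\mathcal M$ has settled before it rings. This alarm rate depends on $\mathcal M$ and has no uniform lower bound, so the independence of rates in Theorem 7 is essential. Lemma 5 translates between the two semantics. ∎

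The reduced chain depends on $\mathcal F$. If the time bounds are confined to a range, one chain serves all formulas of a given length.

**Corollary 9.** *Let $\varepsilon,\delta\in(0,\frac12]$, $t>0$ and $R\ge1$. Consider all formulas with at most $l$ nodes over $d\ge1$ fixed atomic propositions, with thresholds in $[0,1]$ and time bounds in $\{0,\infty\}\cup[t,Rt]$. For every finite CTMC $\mathcal M$ there is a CTMC with at most $2^{(d\ln(2R)/(\varepsilon\delta))^{O(l)}}$ states, and a map $s\mapsto x_s$ into it, such that $s\models\Phi$ implies $x_s\models\Phi^{\varepsilon,\delta}$ for all these formulas.*

Whether a CSL formula has a model is undecidable. Indeed, the undecidable PCTL fragment of [7] uses only "next", "almost surely always" and "within two steps". The last operator can be expressed by until once the formula enforces a step counter modulo $3$. With positive tolerances the situation changes.

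**Corollary 10.** *There is an algorithm that takes a CSL formula $\Phi$ with rational or infinite constants, and rational $\varepsilon,\delta\in(0,\frac12]$, and returns a true statement among the following two: "$\Phi$ has no finite model" and "$\Phi^{\varepsilon,\delta}$ has a finite model". It runs in exponential space if $\lceil1/\delta\rceil$ is counted in unary.*

## 6 The Effect of the Two Tolerances

The exponential dependence on $m$ and $1/\delta$ cannot be avoided. This holds even if only one formula has to be preserved at one state.

**Theorem 11.** *For all integers $h,n\ge1$ there is a formula $\Phi$ with $O(h)$ subformulas that has a model and satisfies the following. If $0\le\varepsilon\le\frac1{50}$ and $1\le e^\delta\le1+\frac1{20000\,n}$, then every model of $\Phi^{\varepsilon,\delta}$ has at least $2^{0.3\,hn}$ states.*

*Proof sketch.* The formula describes $h$ delay lines on different time scales. Each receives an unpredictable bit per time unit and repeats it $n$ units later. The current state has to store a constant fraction of this information. ∎

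For $\varepsilon\le\frac1{50}$ and $0<\delta\le10^{-5}$, reductions therefore need $2^{\Omega(m/\delta)}$ states in the worst case, once $m$ exceeds an absolute constant. Letting $n$ grow shows that no bound in terms of $m$ and such an $\varepsilon$ exists for $\delta=0$. The other tolerance is needed too.

**Proposition 12.** *For $p\in(0,\frac12)$, the formula*
$$\Phi_p=\neg\mathcal P_{>p}(\mathrm{true}\,U^{[0,1]}\,\mathsf a)\wedge\mathcal P_{\ge1/2}(\mathrm{true}\,U^{[0,2]}\,\mathsf a)$$
*has a model. For every $\delta\ge0$, all models of $\Phi_p^{0,\delta}$ have at least $\ln(\frac1{2p})/(2\delta+\ln2)$ states.*

## 7 Reductions for Reward-Bounded Properties

Equip $\mathcal M$ with reward functions $\rho\colon S\to\mathbb R_{\ge0}$. For $0<r<\infty$, the path formula $\Phi\,U_{\rho\le r}\,\Psi$ requires a witness $t$ with $\int_0^t\rho(\sigma@t')\,dt'\le r$. Relaxation replaces $r$ by $re^\delta$. Rewards may vanish on some states, and different operators may use different reward functions.

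**Proposition 13.** *Theorem 8 holds for CSL extended by these formulas, with the same bound and with the rewards $\rho^{\mathcal N}(x)=\omega_x(\rho)$. If $\mathcal M$ is irreducible, all long-run average rewards are preserved exactly.*

## 8 Conclusion and Future Work

With an additive tolerance on probabilities and a multiplicative tolerance on time, the number of states needed to preserve a CSL specification is bounded in terms of its length and the tolerances alone. For fixed $\varepsilon\in(0,\frac1{50}]$ and small $\delta$, the logarithm of the worst-case size lies between $\Omega(m/\delta)$ and $\tilde O(m^2/\delta^4)$.

Our construction uses the satisfaction probabilities of the original chain. It yields a small substitute for a model that has been analyzed, but it does not speed up that analysis. Building reductions from simulation data is therefore a natural next step. Further open problems are the exact exponents, the precise complexity in Corollary 10, infinite-state chains, and reductions that leave the thresholds $0$ and $1$ unrelaxed.

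## A Proofs of Section 3

Path formulas are *monotone*: they stay true if the satisfaction sets of the operands grow, or if $[a,b]$ is replaced by $[a',b']$ with $a'\le a$ and $b'\ge b$. The only case that is not immediate is until with $a>b$ and $a'\le b'$. There $\max\{a',b\}$ lies in both $[b,a]$ and $[a',b']$, so it is a suitable witness.

The inductions below are on the syntax tree, for all choices of constants at once.

**Proof of Lemma 3.** In item 1, conjunctions and the operators $\mathcal S,\mathcal P$ follow from monotonicity. For $\neg\Phi$ and $\neg\Psi$, the induction hypothesis says that $\Psi^{-\varepsilon,-\delta}$ implies $(\Phi^{-\varepsilon,-\delta})^{\varepsilon,\delta}=\Phi$. Take the contrapositive.

For item 2, the condition $P(s,A)\le P(s',R(A))$ gives, by the max-flow min-cut theorem, a coupling of the successors that is supported on $R$. Couple the two jump chains in this way. Generate their residence times by dividing the same standard exponential variables by the respective exit rates.

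The resulting paths satisfy $\sigma@t\sim_{0,\delta}\sigma'@\vartheta(t)$ for an increasing bijection $\vartheta$ that matches their transition times and obeys $e^{-\delta}t\le\vartheta(t)\le e^\delta t$. If $\sigma$ satisfies a path formula with bounds $a,b$, then by induction $\sigma'$ satisfies it with relaxed operands and bounds $\vartheta(a),\vartheta(b)$. Monotonicity finishes this case. For negation, apply the induction hypothesis to $\Phi^{0,-\delta}$ with $s$ and $s'$ exchanged. ∎

**Proof of Lemma 5.** By the Chernoff bound, each of the events $\Gamma>e^{\delta}$ and $\Gamma<e^{-\delta}$ has probability at most $\exp(-n(c-1-\ln c))$, with $c=e^\delta$ and $c=e^{-\delta}$ respectively. Both bounds are at most $e^{-n\delta^2/3}$. So with probability at least $1-\varepsilon$, both $\Gamma$ and $\Gamma'$ lie in $[e^{-\delta},e^\delta]$. On this event each random bound is within a factor $e^\delta$ of its deterministic version.

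We prove both implications by simultaneous induction. On the event above, the random versions of $ae^{-\delta}$ and $be^\delta$ are at most $a$ and at least $b$, respectively. The random versions of $a$ and $b$ are at least $ae^{-\delta}$ and at most $be^\delta$, respectively. By monotonicity, passing from either semantics to the relaxed formula in the other loses probability at most $\varepsilon$. This settles $\mathcal P$.

The cases $\mathcal S$ and $\wedge$ follow from monotonicity. Each implication for $\neg\Phi$ is the contrapositive of the other implication for $\Phi^{-\varepsilon,-\delta}$. ∎

## B Proofs of Section 4

This appendix proves Theorem 7.

### B.1 Preparation

Call an observer *proper* if it stops almost surely from every state. We first reduce to proper observers.

Let $D_i$ be the set of states from which no state with $\kappa_i>0$ is reachable. This set is closed, it lies in $Z_i$, and $\lambda_i$ vanishes on it. The observer $(Z_i\setminus D_i,\lambda_i,g_i1_{S\setminus D_i})$ is proper and has value $u_i$. Use it in place of $o_i$, add $D_i$ to $\mathcal D$, and refine the coloring by membership in $D_i$.

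By item 2, the set $\pi^{-1}(D_i)$ will be closed in $\mathcal N$. It lies in $\pi^{-1}(Z_i)$ and has alarm rate $0$. So the original and the modified observer have the same value in $\mathcal N$ too.

We may therefore assume that all observers are proper, that there are at most $2^k|C|$ colors, and that $\mathcal D(s)=\{D\in\mathcal D:s\in D\}$ has at most $2k$ elements. Put
$$\gamma=\frac{\theta}{30k},\qquad\eta=\frac{\gamma^3}{16k^2},\qquad\zeta=\frac{\eta\gamma}2 .$$
Write $[v]$ for $v$ rounded down to a multiple of $\zeta$.

### B.2 Configurations and Phases

A *configuration* is a triple $y=(s,z,q)$. Here $s\in S$, the *anchors* $z_1,\dots,z_k$ are multiples of $\zeta$ in $[0,1]$ with $|u_i(s)-z_i|\le\gamma$, and the *queue* $q$ is an ordering of the observers. Functions on $S$ are also regarded as functions on configurations.

A *step* $\tau=(y,b,y')$ of the *configuration chain* is generated as follows.

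1. Independently draw $s'$ from $P(s,\cdot)$ and bits $b_i$ that equal $1$ with probability $\kappa_i(s)$.
2. Observer $i$ *fires* if $b_i=1$, or $|u_i(s')-z_i|>\gamma$, or $\mathcal D(s')\ne\mathcal D(s)$.
3. Each firing observer gets the new anchor $[u_i(s')]$. The firing observers move to the back of the queue, and the order is otherwise kept. Together with $s'$, this defines $y'$.

We consider only steps of positive probability. The *level* of a step is the least position in $q$ of a firing observer, or $k+1$ if none fires. Two facts are immediate.

- **(Q1)** For $j\ge1$, a step of level greater than $j$ changes neither $\mathcal D(s)$, nor the first $j$ queue entries, nor their anchors.
- **(Q2)** Suppose an observer has position $r$ and the step has level $\ell\le r$. Then its new position is at least $\ell$. If it does not fire, its new position is less than $r$.

The *payoff* of a step for observer $i$ is $g_i(s)$ if $b_i=1$, and $u_i(s')$ otherwise. By (1), its expectation given $y$ is $u_i(s)$.

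The *type* of $y$ consists of $\chi(s)$, $z$, $q$ and, for each $i$, the data
$$1_{Z_i}(s),\quad[u_i(s)],\quad[(Pu_i)(s)],\quad[g_i(s)],\quad[\kappa_i(s)].$$
There are at most $|C|\,4^kk!\,(1+1/\zeta)^{5k}$ types. We identify a type with its nonempty set of configurations.

For $1\le j\le k+1$, a *$j$-phase* is a run up to and including the first step of level at most $j$. A $(k+1)$-phase is a single step. For $j\le k$, a $j$-phase splits into $(j+1)$-phases, its *subphases*. All subphases but the last end with a step of level exactly $j+1$.

The observer at the front of the queue is proper and stays there until it fires. Hence every phase ends almost surely. It has finite expected length because the chain is finite.

### B.3 The Reduced Chain

We define words $w$ of length $1\le|w|\le k+1$, called *contexts*. Each has a distribution $\nu_w$ on configurations of a single type, which we call the type of $w$.

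**Contexts of length one.** If $\mathcal M$ is not irreducible, every type $c$ is a context, and $\nu_c$ is any distribution on $c$.

If $\mathcal M$ is irreducible, first restrict the configuration chain to one of its bottom components. Let $\mu(y)$ be the long-run frequency of steps of level $1$ into $y$. The contexts of length one are the types $c$ with $\mu(c)>0$, and $\nu_c=\mu(\cdot\mid c)$.

In both cases, each step of level $1$ leads to a type that is a context.

**Longer contexts.** Let $|w|=j\le k$. Let $\mu_w(y)$ be the expected number of steps of level $j+1$ into $y$ during a $j$-phase started from $\nu_w$. Write $|\mu_w|$ for the total mass. The *children* of $w$ are:

- $w*$, with $\nu_{w*}=\nu_w$ and weight $m_w(*)=1$;
- $wc$ for each type $c$ with $\mu_w(c)>0$, with $\nu_{wc}=\mu_w(\cdot\mid c)$ and weight $m_w(c)=\mu_w(c)$.

By (Q1), all descendants of $w$ agree with $w$ on $\mathcal D(s)$, on the first $j$ queue entries and on their anchors.

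Let $F_w(\tau)$ be the expected number of occurrences of the step $\tau$ in a $|w|$-phase from $\nu_w$. Splitting into subphases gives
$$F_w=\sum_c m_w(c)\,F_{wc},\tag{2}$$
where the sum is over all children, including $*$.

**States.** The states of $\mathcal N$ are the contexts of length $k+1$. Their number is at most $|C|^{k+1}(k/\theta)^{O(k^2)}$. For a context $w$, let $\overline w$ be the state obtained by padding $w$ with stars.

**Transitions.** A transition from $x$ is generated as follows.

1. Draw $y$ from $\nu_x$ and a step $(y,b,y')$ from $y$. Let $\ell$ be its level and $w$ the prefix of $x$ of length $\ell-1$.
2. If $\ell\ge2$, then independently with probability $\eta$ perform a *restart of level $\ell$*: draw a type $c$ with probability $\mu_w(c)/|\mu_w|$. If there is no restart, let $c$ be the type of $y'$.
3. Move to $\overline{wc}$.

This is well defined. The drawn step $\tau$ has $F_x(\tau)>0$. For $\ell\ge2$, (2) gives $F_w(\tau)>0$ and hence $\mu_w(y')>0$.

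**Rates.** Write $\nu_x(s)$ for the marginal of $\nu_x$ on $S$. Let $\omega_x(s)$ be proportional to $\nu_x(s)/E(s)$, and choose any $\pi(x)$ in its support. With $E^{\mathcal N}(x)=\omega_x(E)$ we have
$$\frac{\omega_x(s)}{E^{\mathcal N}(x)}=\frac{\nu_x(s)}{E(s)}.\tag{3}$$

We regard each transition of $\mathcal N$ as marked by the step drawn in 1 and by whether a restart occurred. Levels, phases and payoffs in $\mathcal N$ always refer to the drawn steps.

A transition of level at least $2$ keeps the first letter of the state, so it keeps $\mathcal D(\pi(x))$. A transition of level $1$ replaces $\mathcal D(s)$ by $\mathcal D(s')\supseteq\mathcal D(s)$. This proves item 2. It also shows that any run of $\mathcal N$ draws at most $2k$ steps with $\mathcal D(s')\ne\mathcal D(s)$.

If $\mathcal M$ is not irreducible, item 1 holds because every state is part of some configuration. Otherwise it follows from item 5.

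### B.4 Preservation of Flows

**Lemma 14.** *Let $|w|=j$. In the $j$-phase of $\mathcal N$ from $\overline w$, each step $\tau$ is drawn $F_w(\tau)$ times in expectation. Every state with prefix $w$ is, with positive probability, the source of a transition in this phase.*

*Proof.* We use downward induction on $j$. For $j=k+1$ the claim is the definition of $\mathcal N$. Let $j\le k$. If $\mu_w=0$, then $w*$ is the only child and the claim follows from the one for $w*$. So assume $\mu_w\ne0$.

Let $\mathbf A(c,c')$ be the probability that a $(j+1)$-phase from $\nu_{wc}$ ends with a step of level $j+1$ into type $c'$. Put $\mathbf A(c,*)=0$, and let $a(c)$ be the sum of row $c$.

Steps of level at most $j+1$ occur only at the end of a subphase. So by induction, the last step of the subphase of $\mathcal N$ from $\overline{wc}$ has the same law as in the configuration chain. The starting points of successive subphases in $\mathcal N$ thus form a Markov chain with the substochastic matrix
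$$\mathbf A'(c,c')=(1-\eta)\mathbf A(c,c')+\eta\,a(c)\frac{m_w(c')}{|\mu_w|}\quad(c'\ne*),\qquad\mathbf A'(c,*)=0.$$

By (2), $\sum_cm_w(c)\mathbf A(c,c')=m_w(c')$ for $c'\ne*$. Summing over $c'$ gives $\sum_cm_w(c)a(c)=|\mu_w|$. Therefore
$$m_w=1_*+m_w\mathbf A'.$$

From every child, some path of positive entries of $\mathbf A$ leads to a row with sum less than $1$. To see this, take a configuration in the support of $\nu_{wc}$ and follow any possible continuation to the end of the $j$-phase. Each subphase on the way starts in the support of the corresponding $\nu_{wc'}$.

The matrix $\mathbf A'$ has the same row sums as $\mathbf A$, and $\mathbf A'\ge(1-\eta)\mathbf A$. So its spectral radius is less than $1$, and $m_w=1_*\sum_{n\ge0}(\mathbf A')^n$. Thus $m_w(c)>0$ is the expected number of subphases that start in $\overline{wc}$. Both claims now follow from the induction hypothesis and (2). ∎

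In particular, phases of $\mathcal N$ have finite expected length from every state.

**Proof of item 5.** Let $F(\tau)$ be the long-run frequency of the step $\tau$ in the restricted configuration chain. Splitting a run into $1$-phases gives $F=\sum_c\mu(c)F_c$.

By Lemma 14, the starting points $\overline c$ of the $1$-phases of $\mathcal N$ form a Markov chain with invariant weights $\mu(c)$. This chain is irreducible, because every sequence of $1$-phases in the bottom component that starts in the support of $\mu$ projects to one of its paths. By the second part of Lemma 14, $\mathcal N$ is irreducible. By the first part, it draws each step $\tau$ with long-run frequency $F(\tau)$.

Let $\alpha^{\mathcal M}$ and $\alpha^{\mathcal N}$ be the stationary distributions of the two jump chains. Summing over all steps with source state $s$ gives $\sum_x\alpha^{\mathcal N}(x)\nu_x(s)=\alpha^{\mathcal M}(s)$. Divide by $E(s)$, apply (3) and normalize. ∎

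### B.5 The View of a Single Observer

Fix an observer and omit its index. For a context $w$, let $r(w)$ and $z(w)$ be the observer's queue position and anchor in the type of $w$. Put $\bar u(w)=\nu_w(u)$. Then $|\bar u(w)-z(w)|\le\gamma$, and $|\bar u(w)-u(y)|\le\zeta$ for every $y$ of the same type as $w$.

Say that $w$ *guards* the observer if $r(w)\le|w|$. In that case all descendants of $w$ have the same position and anchor, and the observer can fire only in the last step of a $|w|$-phase.

For such a $w$, optional stopping and (1) show that in the configuration chain this last step has expected payoff $\bar u(w)$. By Lemma 14 the same holds in $\mathcal N$:
$$\text{the last step of the }|w|\text{-phase from }\overline w\text{ has expected payoff }\bar u(w).\tag{4}$$

The next lemma is where the restarts are used.

**Lemma 15.** *Let $w$ guard the observer, with $|w|=j\le k$ and $z=z(w)$. For a child $wc$, let $f(c)$ be the expected payoff of the last step of the $j$-phase from $\overline{wc}$. Then $|f(c)-z|\le4\gamma$.*

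*Proof.* By (4), $f(*)=\bar u(w)=\bar u(w*)$. This settles the case $\mu_w=0$, so assume $\mu_w\ne0$.

Run $\mathcal N$ from $\overline{wc}$ until the $j$-phase ends or a restart of level $j+1$ occurs. Let $p_c$ be the probability of the second alternative, and let $W$ be the payoff of the last step drawn. Each step of level $j+1$ causes a restart with probability $\eta$. So the run contains $p_c/\eta$ such steps in expectation.

By (4), a subphase from $\overline{wc'}$ has expected payoff $\bar u(wc')$. If the run continues after a subphase, that subphase has payoff $u(s')$, and the next one starts from a context whose $\bar u$ is within $\zeta$ of $u(s')$. Telescoping gives
$$|\mathbb EW-\bar u(wc)|\le\zeta p_c/\eta=\tfrac12\gamma p_c .$$

After a restart, the expected final payoff is $\beta=\sum_{c'\ne*}m_w(c')f(c')/|\mu_w|$. Hence
$$f(c)=\mathbb EW+\mathbb E[(\beta-W)\,1_{\text{restart}}].$$
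The observer does not fire in a step of level $j+1$, so $|W-z|\le\gamma$ in case of a restart. Together,
$$|f(c)-\bar u(wc)-p_c(\beta-z)|\le\tfrac32\gamma p_c.\tag{5}$$

For $c=*$ the first two terms cancel exactly, and $p_*>0$ because $\mu_w\ne0$. Dividing by $p_*$ yields $|\beta-z|\le\frac32\gamma$. For arbitrary $c$, (5) now gives $|f(c)-\bar u(wc)|\le3\gamma$. Finally, $|\bar u(wc)-z|\le\gamma$. ∎

The *round* from a state $x$ is the $r(x)$-phase from $x$. Let $V(x)$ be the expected payoff of its last step.

**Lemma 16.** *$|V(x)-z(x)|\le(5k+1)\gamma$ for every state $x$.*

*Proof.* Let $r=r(x)$ and $z=z(x)$, and let $v$ be the prefix of $x$ of length $r$. Then $v$ guards the observer, with position $r$ and anchor $z$. Put $d_j=(1+5(j-r))\gamma$. We show by induction on $j=r,\dots,k+1$ that $|V(\overline w)-z|\le d_j$ for all contexts $w$ of length at most $j$ with prefix $v$. For $j=r$ this follows from (4).

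For the induction step, let $|w|=j$ and let $wc$ be a child. Run the $j$-phase from $\overline{wc}$. Let its last step have level $\ell\le j$ and payoff $W$.

If $\ell\le r$, the round ends with payoff $W$. Otherwise the observer has not fired, so $|W-z|\le\gamma$. With or without a restart, the next state is then $\overline{w'}$ for a context $w'$ of length $\ell$ with prefix $v$. By induction, $|V(\overline{w'})-W|\le d_j+\gamma$.

Thus $|V(\overline{wc})-\mathbb EW|\le d_j+\gamma$. Lemma 15 gives $|\mathbb EW-z|\le4\gamma$, which completes the step. ∎

Let $\tilde u(x)$ be the expected payoff $g(s)$ of the first step with $b=1$ in a run of $\mathcal N$ from $x$. The payoff counts as $0$ if there is no such step.

**Lemma 17.** *$\|\tilde u-u\circ\pi\|\le8k\gamma$. From every state, a step with $b=1$ is eventually drawn with positive probability.*

*Proof.* Call $x$ *fresh* if all its letters after position $r(x)$ are stars. By (4), $V(x)=\bar u(x)$ for fresh $x$. If the last transition of a round is not a restart, the next state has the type of $y'$ and is fresh by (Q2). A step with $b=1$ always ends the round.

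*Fresh starting states.* Start in a fresh state. Run rounds until one of them ends with $b=1$ or with a restart, and let $T$ be the number of rounds. All these rounds start in fresh states.

Let $U_n$ be the value of $\bar u$ at the start of round $n$, and let $W_n$ be the payoff of its last step. Given the past, $W_n$ has mean $U_n$. For $n<T$ we have $|U_{n+1}-W_n|\le\zeta$.

We first bound $\mathbb ET$. Let $T'$ be the minimum of $T$ and an arbitrary positive integer, and put $Q=\sum_{n\le T'}(W_n-U_n)^2$. Telescoping gives
$$\mathbb EQ=\mathbb E\sum_{n\le T'}(W_n^2-U_n^2)\le1+2\zeta\,\mathbb ET'.\tag{6}$$

Let $n_1<\dots<n_J$ be the rounds before round $T'$ at whose end the observer fires. By (Q2), its position decreases at the end of each of the other rounds before round $T'$. So $n_{a+1}-n_a\le k$ and $J\ge T'/k-1$.

None of these firings has $b=1$, and at most $2k$ of them change $\mathcal D(s)$. Suppose the firing in round $n_{a+1}$ does not change $\mathcal D(s)$. The anchor at that moment is $[W_{n_a}]$, so $|W_{n_{a+1}}-[W_{n_a}]|>\gamma$. It follows that
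$$\sum_{n_a<n\le n_{a+1}}|W_n-U_n|\ge\gamma-(k+1)\zeta\ge\gamma/2 .$$
By the Cauchy–Schwarz inequality these rounds contribute at least $\gamma^2/(4k)$ to $Q$. Hence
$$Q\ge\Big(\frac{T'}k-2-2k\Big)\frac{\gamma^2}{4k}\ge\frac{\gamma^2T'}{4k^2}-1 .$$
Combining this with (6) and $2\zeta\le\gamma^2/(8k^2)$ gives $\mathbb ET'\le16k^2/\gamma^2$. By monotone convergence,
$$\mathbb ET\le16k^2/\gamma^2=\gamma/\eta .$$

So round $T$ ends with a restart with probability at most $\eta\,\mathbb ET\le\gamma$. In all other cases, $W_T$ is the payoff of the first step with $b=1$. Telescoping also gives $|\mathbb EW_T-U_1|\le\zeta\,\mathbb ET\le\gamma$. Therefore $|\tilde u(x)-\bar u(x)|\le2\gamma$ for fresh $x$, and a step with $b=1$ occurs with probability at least $1-\gamma$.

*Arbitrary starting states.* Run one round from $x$, with payoff $W$. With probability at least $1-\eta$ it does not end with a restart. In that case either $b=1$, or the next state is fresh and its $\bar u$ is within $\zeta$ of $W$. This proves the second claim and gives
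$$|\tilde u(x)-V(x)|\le\eta+\zeta+2\gamma\le3\gamma .$$
By Lemma 16 and $|z(x)-u(\pi(x))|\le\gamma$, the total error is at most $(5k+5)\gamma\le8k\gamma$. ∎

### B.6 Proof of Items 3 and 4

Consider a transition from $x$ to $x'$. Given the source state $s$ of the drawn step and the observer's bit $b$, the state $s'$ has law $P(s,\cdot)$. Without a restart, $|u(\pi(x'))-u(s')|\le\zeta$. Types record $[Pu]$, so
$$\big|\mathbb E[u(\pi(x'))\mid s,b]-(Pu)(\pi(x))\big|\le2\zeta+\eta\le\gamma.\tag{7}$$
This proves item 4.

For item 3 we compare $\tilde u$, which is defined by the marks, with the value of the actual observer $o^{\mathcal N}$. Let $\kappa^{\mathcal N}(x)$ be the stopping probability of $o^{\mathcal N}$ as in (1). Let $\bar\kappa(x)=\nu_x(\kappa)$ be the probability of $b=1$. We claim that
$$|\bar\kappa(x)-\kappa^{\mathcal N}(x)|\le2\zeta\,\kappa^{\mathcal N}(x).\tag{8}$$

If $\pi(x)\notin Z$, both probabilities equal $1$. Otherwise put $\varphi=\lambda/E$, so that $\kappa=\varphi/(1+\varphi)$ on the support of $\nu_x$. By (3),
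$$\kappa^{\mathcal N}(x)=\frac{\nu_x(\varphi)}{1+\nu_x(\varphi)}.$$
This lies between the extreme values of $\kappa$ on the support, so it is within $\zeta$ of each value there. Since $\kappa=\varphi(1-\kappa)$, we also have
$$\bar\kappa(x)-\kappa^{\mathcal N}(x)=\nu_x\big(\varphi\cdot(\kappa^{\mathcal N}(x)-\kappa)\big).$$
The difference is thus at most $\zeta\min\{1,\nu_x(\varphi)\}\le2\zeta\kappa^{\mathcal N}(x)$ in absolute value. This proves (8). By (8) and Lemma 17, $o^{\mathcal N}$ is proper.

Conditioning on the first transition gives
$$\tilde u(x)=(P^{\mathcal N}\tilde u)(x)+\bar\kappa(x)\,\mathbb E[g(s)-\tilde u(x')\mid b=1],$$
where the last term is $0$ if $\bar\kappa(x)=0$. Here $g(s)$ is within $\zeta$ of $g(\pi(x))$. By (7) and Lemma 17, $\mathbb E[\tilde u(x')\mid b=1]$ is within $2(8k+1)\gamma$ of $(P^{\mathcal N}\tilde u)(x)$. With (8) we obtain
$$\tilde u=\kappa^{\mathcal N}\,(g\circ\pi)+(1-\kappa^{\mathcal N})P^{\mathcal N}\tilde u+\Delta,\qquad|\Delta|\le(16k+3)\gamma\,\kappa^{\mathcal N}.$$

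Subtract equation (1) for $o^{\mathcal N}$ and iterate. The remainder tends to $0$ because $o^{\mathcal N}$ is proper. The stopping probabilities at the successive steps sum to $1$, so $\|\tilde u-u^{\mathcal N}\|\le(16k+3)\gamma$. With Lemma 17,
$$\|u^{\mathcal N}-u\circ\pi\|\le(24k+3)\gamma\le\theta .$$
This completes the proof of Theorem 7. ∎

## C Proofs of Section 5

**Proof of Theorem 8.** Put $\varepsilon'=\varepsilon/3$, $\delta'=\delta/2$, $n=\lceil3(\delta')^{-2}\ln(4/\varepsilon')\rceil$ and $\theta=\varepsilon'/(2n)$. Let $\mathcal G$ consist of $\Phi^{\varepsilon',\delta'}$ and $\Phi^{-\varepsilon',-\delta'}$ for all $\Phi\in\mathcal F$. This set is closed under subformulas and has at most $2m$ elements.

We construct $\mathcal N$ such that for all $\Psi\in\mathcal G$,
$$x\models_n\Psi^{-\varepsilon',0}\ \Longrightarrow\ \pi(x)\models_n\Psi\ \Longrightarrow\ x\models_n\Psi^{\varepsilon',0}.\tag{9}$$
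Together with Lemma 5, this gives condition 1 of Definition 4:
$$\pi(x)\models\Phi\Rightarrow\pi(x)\models_n\Phi^{\varepsilon',\delta'}\Rightarrow x\models_n\Phi^{2\varepsilon',\delta'}\Rightarrow x\models\Phi^{\varepsilon,\delta},$$
$$x\models\Phi^{-\varepsilon,-\delta}\Rightarrow x\models_n\Phi^{-2\varepsilon',-\delta'}\Rightarrow\pi(x)\models_n\Phi^{-\varepsilon',-\delta'}\Rightarrow\pi(x)\models\Phi .$$

Consider a formula in $\mathcal G$ with outermost operator $\mathcal P$ or $\mathcal S$. Let $H$ be the satisfaction set of its last operand in $\mathcal M$ under $\models_n$. For until, let $G$ be that of its first operand.

Let $v(s)$ be the probability that the operator compares with its threshold. Let $v^{\mathcal N}(x)$ be the corresponding probability in $\mathcal N$, computed with the operand sets $\pi^{-1}(G)$ and $\pi^{-1}(H)$. By induction and monotonicity, (9) follows once
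$$\|v^{\mathcal N}-v\circ\pi\|\le\varepsilon'\tag{10}$$
holds for all these formulas. We list the observers, color components and closed sets that make Theorem 7 yield (10).

*Until.* Put $O_Z^t=(O_{Z,n/t})^n$ for $0<t<\infty$, let $O_Z^0$ be the identity, and put $O_Z^\infty=O_{Z,0}$. Then $O_Z^tg$ is the expectation of $g$ at the earlier of the exit from $Z$ and an independent time $t\Gamma$. Almost surely, no transition occurs exactly at a positive random bound. Hence
$$v=\begin{cases}O^b_{G\setminus H}1_H&\text{if }a=0,\\[2pt] O^a_G\big(1_G\cdot O^{b-a}_{G\setminus H}1_H\big)&\text{if }0<a\le b,\\[2pt] O^b_G\,O^{a-b}_{G\cap H}1_{G\cap H}&\text{if }a>b.\end{cases}$$
The same expressions give $v^{\mathcal N}$.

Each expression applies at most $2n$ operators $O_{Z,\lambda}$. For each application, list the observer $(Z,\lambda,g)$, where $g$ is the function to which the operator is applied in $\mathcal M$. These operators and multiplication by an indicator are nonexpansive for $\|\cdot\|$. So the errors from item 3 add up to at most $2n\theta=\varepsilon'$.

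*Next.* If $a>b$, both probabilities vanish. Otherwise
$$v(s)=(P1_H)(s)\,\big(f_A(E(s))-f_B(E(s))\big),$$
where $f_A(r)=\mathbb Ee^{-rA}$ and $f_B(r)=\mathbb Ee^{-rB}$ are monotone in $r$. List the observer $(\emptyset,0,1_H)$, whose value is $1_H$. Add $\lfloor f_A(E(s))/\theta\rfloor$ and $\lfloor f_B(E(s))/\theta\rfloor$ to the color.

The exit rate of $x$ is an average of exit rates within one color class. So each of $f_A,f_B$ changes by at most $\theta$. With item 4, the error is at most $3\theta\le\varepsilon'$.

*Steady state.* Let $\Pi$ be the limit of the transition matrices of $\mathcal M$ as time tends to infinity, so that $v=\Pi1_H$. For a constant $\lambda>0$ we have $\Pi\,O_{S,\lambda}=\Pi$, and $O_{S,\lambda}\to\Pi$ as $\lambda\to0$. Choose $\lambda$ with $\|O_{S,\lambda}1_H-v\|\le\theta$.

Let $R$ be the union of the bottom components. The function $v$ is constant on each of them. List the observers
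$$(S,\lambda,1_H),\qquad(S\setminus R,0,v),\qquad(S\setminus R,0,1).$$
The last two have the values $v$ and $1$. Add $1_R(s)$ and $\lfloor v(s)/\theta\rfloor$ to the color. Add the closed sets $\{s\in R:\lfloor v(s)/\theta\rfloor=j\}$ to $\mathcal D$.

In $\mathcal N$, the value of the first observer is within $2\theta$ of $v\circ\pi$. Applying $\Pi^{\mathcal N}$ shows that $v^{\mathcal N}$ is within $2\theta$ of $\Pi^{\mathcal N}(v\circ\pi)$.

By the third observer, $\pi^{-1}(R)$ is reachable from every state, so it is reached almost surely. From then on $v\circ\pi$ varies by at most $\theta$, by item 2. Hence $\Pi^{\mathcal N}(v\circ\pi)$ is within $\theta$ of the value of the second observer in $\mathcal N$. That value is within $\theta$ of $v\circ\pi$. The total error is at most $4\theta\le\varepsilon'$.

*Size and remaining claims.* Finally, add to the color of $s$ the set of formulas in $\mathcal F$ that $s$ satisfies. Item 1 of Theorem 7 then provides the counterparts, and item 5 gives the statement on irreducible chains.

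We have listed at most $k=4mn$ observers, and we pad the list to exactly $k$. There are at most $2^{m+1}(1+1/\theta)^{4m}$ colors. Each state lies in at most $2m$ sets of $\mathcal D$. So $\mathcal N$ has $2^{O(k^2\log(k/\theta))}$ states. Since $k=O(m\delta^{-2}\log(1/\varepsilon))$, this is the stated bound. ∎

**Proof of Corollary 9.** Put $\varepsilon'=\varepsilon/3$ and $\delta'=\delta/3$. Obtain $\hat\Phi$ from $\Phi$ by rounding thresholds to multiples of $\varepsilon'$, and positive finite time bounds to numbers $te^{j\delta'}$ with integer $j$. The formulas $\hat\Phi^{\varepsilon',\delta'}$ and $\hat\Phi^{-\varepsilon',-\delta'}$ form a subformula-closed set of size $(d\ln(2R)/(\varepsilon\delta))^{O(l)}$.

Take an $(\varepsilon',\delta')$-reduction for this set, and let $x_s$ be a counterpart of $s$. By Lemma 3,
$$s\models\Phi\Rightarrow s\models\hat\Phi^{\varepsilon',\delta'}\Rightarrow x_s\models\hat\Phi^{2\varepsilon',2\delta'}\Rightarrow x_s\models\Phi^{\varepsilon,\delta}.\qquad∎$$

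**Proof of Corollary 10.** Put $\varepsilon'=\varepsilon/3$ and $\delta'=\ln(1+\delta/3)\in[\delta/6,\delta/3]$. Choose $n$ as in Lemma 5 for $\varepsilon',\delta'$, and let $m$ be the number of subformulas of $\Phi$. Test whether some CTMC with at most $K(m,\varepsilon',\delta')$ states has a state $x\models_n\Phi^{2\varepsilon',2\delta'}$.

If $\Phi$ has a model, the test succeeds by Theorem 8 and Lemma 5. If the test succeeds, the chain is a model of $\Phi^{\varepsilon,\delta}$ by Lemmas 5 and 3.

To perform the test, enumerate the transition graph, the labeling and the satisfaction sets of all subformulas. The graph determines the bottom components and the states from which an observer never stops. Once it is fixed, the observer values in the until expressions above and the long-run probabilities are unique solutions of linear systems. The coefficients of these systems are polynomials in the unknown probabilities and rates. The functions $f_A,f_B$ are rational, and so is the number $e^{\delta'}$.

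Correctness of the enumerated satisfaction sets is therefore an existential sentence over the reals. Its size is polynomial in $K(m,\varepsilon',\delta')$, $n$ and the input length. Such sentences are decidable in space polynomial in their size [6]. ∎

## D Proofs of Section 6

**Proof of Theorem 11.** Write $\Box^I_{\ge p}\Psi$ for $\neg\mathcal P_{>1-p}(\mathrm{true}\,U^I\,\neg\Psi)$. Relaxing this formula lowers $p$ by $\varepsilon$, shrinks $I$ and relaxes $\Psi$.

Let $d=10^4$ and $I_t=[t-\frac1{2d},t+\frac1{2d}]$. With propositions $\mathsf{one},\mathsf{gap},\mathsf{out}$ and $\mathsf{zero}=\neg\mathsf{one}\wedge\neg\mathsf{gap}$, put
$$\Theta=\Box^{I_1}_{\ge0.45}\mathsf{one}\ \wedge\ \Box^{I_1}_{\ge0.45}\mathsf{zero}\ \wedge\ (\mathsf{one}\to\Box^{I_n}_{\ge0.98}\mathsf{out})\ \wedge\ (\mathsf{zero}\to\Box^{I_n}_{\ge0.98}\neg\mathsf{out}).$$
Let $\Theta_i$ be a copy of $\Theta$ with its own propositions and with all time bounds multiplied by $T_i=(n+1)^i$. Define
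$$\Phi=\Box^{[0,\infty]}_{\ge1}(\Theta_1\wedge\dots\wedge\Theta_h).$$

*A model.* Consider a discrete source with symbols $0,1,g_1,g_2$. A bit is repeated with probability $0.999$ and is otherwise followed by $g_1$. The symbol $g_1$ is followed by $g_2$, and $g_2$ by a fair bit.

A state of the CTMC consists of a counter modulo $N$ and a possible sequence of the last $nd+2$ symbols. The counter advances at rate $Nd$, and the source moves whenever the counter wraps around. The propositions $\mathsf{one}$ and $\mathsf{gap}$ describe the current symbol. The proposition $\mathsf{out}$ holds if the symbol was $1$ at one of the positions $nd-1$, $nd$ or $nd+1$ moves ago.

For large $N$, the law of large numbers gives the following from every state, for $t\in\{1,n\}$. With probability at least $0.999$, the number of source moves is within $1$ of $td$ throughout $I_t$. The symbols $0$ and $1$ are always at least three moves apart. So the last two conjuncts of $\Theta$ hold in every state.

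With probability at least $1-0.999^{d-3}>0.999$, a fair bit is drawn by move $d-1$. A gap symbol occurs at one of the moves $d-1,d,d+1$ with probability at most $0.006$. By symmetry, each bit occupies all three positions with probability above $0.49$. So the first two conjuncts hold in every state as well.

The product of $h$ independent copies, the $i$-th slowed down by the factor $T_i$, is a model of $\Phi$.

*The lower bound.* A model of $\Phi^{\varepsilon,\delta}$ has a bottom component in which every state satisfies all $\Theta_i^{\varepsilon,\delta}$. Start the chain there. By the assumption on $\delta$, the shrunken intervals still contain the midpoints of the original ones.

Put $t^*=T_{h+1}$. For $1\le i\le h$ and $1\le j\le n$, let $Y_{ij}$ indicate $\mathsf{one}_i$ at time $t^*-jT_i$. Let $Y'_{ij}$ indicate $\mathsf{out}_i$ at time $t^*+(n-j)T_i$.

The intervals $(t^*-(j+1)T_i,\ t^*-jT_i]$ are pairwise disjoint. Given the history up to the start of such an interval, each of $\mathsf{one}_i$ and $\mathsf{zero}_i$ holds at its end with probability at least $0.43$. Let $H_2$ be the binary entropy function. The chain rule, applied in chronological order, gives
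$$H(Y)\ge hn\,H_2(0.43)\ge0.985\,hn .$$

At the time of $Y_{ij}$, neither $\mathsf{one}_i$ nor $\mathsf{zero}_i$ holds with probability at most $0.14$. Otherwise $Y'_{ij}\ne Y_{ij}$ has conditional probability at most $0.04$. By Fano's inequality,
$$H(Y\mid Y')\le hn\,H_2(0.18)\le0.681\,hn .$$

The vectors $Y$ and $Y'$ are conditionally independent given the state at time $t^*$. So the binary logarithm of the number of states is at least their mutual information, which is at least $0.3\,hn$. ∎

**Proof of Proposition 12.** A sufficiently long Erlang chain with mean $\frac32$ is a model of $\Phi_p$.

We use the steepest increase property of O'Cinneide and Yao (see [12]): if $f$ is the density of a phase-type distribution with $N$ phases, then $f(t)/t^{N-1}$ is nonincreasing on $(0,\infty)$. Integration gives $F(ct)\le c^NF(t)$ for its distribution function $F$ and all $c\ge1$.

Take a model of $\Phi_p^{0,\delta}$ with $N$ states. Let $F(t)$ be the probability of reaching $\mathsf a$ by time $t$ from a satisfying state. Then $F(e^{-\delta})\le p$ and $F(2e^\delta)\ge\frac12$. Conditioned on being finite, the hitting time is phase-type with at most $N$ phases. So the inequality above applies to $F$, and $\frac12\le(2e^{2\delta})^Np$. ∎

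## E Proofs of Section 7

**Proof of Proposition 13.** Extend $\models_n$ by replacing a reward bound $r$ with $r\Gamma$. The new path formula is monotone in $r$ and in its operands, so the proof of Lemma 5 is unchanged.

Let alarms ring at rate $n\rho(s)/r$ in state $s$. Measured in accumulated reward, they form a Poisson process of rate $n/r$. The $n$-th alarm thus rings when the accumulated reward reaches an independent level distributed as $r\Gamma$. In the notation of Appendix C,
$$v=(O_{G\setminus H,\,n\rho/r})^n\,1_H .$$

Since $\omega_x(n\rho/r)=n\rho^{\mathcal N}(x)/r$, the corresponding observers in $\mathcal N$ compute $v^{\mathcal N}$. Listing these $n$ observers gives (10), and the rest of the proof of Theorem 8 applies. For irreducible $\mathcal M$, item 5 of Theorem 7 gives $\xi^{\mathcal N}(\rho^{\mathcal N})=\xi^{\mathcal M}(\rho)$. ∎
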